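# Expressibly Safe or Live: Closure, Decomposition and Liveness in Branching-Time Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which branching-time logics can express the safety and liveness parts of their own formulas. We work with finitely branching probabilistic trees and compare prefixes up to bisimulation. Logics are bisimulation-invariant, contain next and reachability, and are closed under Boolean connectives and substitution. Every such logic that is closed under safety closure is shown to contain the alternation-free μ-calculus. If it has rational probability bounds on next, it defines every constraint Markov chain with rational linear constraints. The converses hold for logics of finite type, a class that includes CTL, CTL\* and qualitative PCTL. For logics of finite type that are closed under grafting, safety–liveness decomposition is equivalent to the definability of well-founded recursion. We exhibit a qualitative formula that has no decomposition with its safety part in PCTL or CTL\*. Finally, we give three syntactic rules that are sound and complete for liveness in LTL. For CTL and qualitative PCTL, we prove that no finite set of rules of this format, sound for arbitrary arguments, is complete.

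## 1 Introduction

Alpern and Schneider [1] identified safety properties with closed sets and liveness properties with dense sets, and concluded that every property is the intersection of one of each. Manolios and Trefler [13] carried this over to branching time. These theorems concern arbitrary sets of behaviours. They do not say whether the two parts of a formula can be written in the same logic.

For LTL the situation is well understood. Sistla [18] gave a syntactic safety fragment, which is complete [3,5]. Petric Maretić, Torabi Dashti and Basin [14] proved that the closure of an LTL property is again in LTL. Liveness has been harder to capture. It can be described through the closure [14], or by past-time formulas with semantic side conditions [12]. A complete syntactic fragment was left open in [18].

Expressibility matters for verification. The closure of a specification is the part that finite counterexamples can refute. A tool can treat this part separately only if its input language can state it.

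Katoen, Song and Zhang [11] developed the taxonomy for probabilistic trees. They give a decomposition procedure for unnested PCTL with non-strict bounds, and observe that the closure of one formula with a strict bound lies outside PCTL. They trace the difficulty of characterising liveness to satisfiability, and record that the problem is open even for LTL and CTL. PCTL satisfiability has since been shown to be highly undecidable [4]. This does not explain what happens in decidable logics such as CTL and qualitative PCTL, or what a logic needs in order to support the taxonomy.

We address both questions. The closure turns out to be far more powerful on trees than on words: applied twice, starting from next and reachability alone, it yields every system of greatest fixed points.

Several earlier results are close to ours. Janin and Lenzi [9] relate closed regular tree languages to greatest fixed points, and the easy direction of Theorem 1 is a probabilistic version of this. The hard direction resembles the fact that bisimulation quantifiers lift PDL to the μ-calculus [7]. A closure cannot relabel a prefix, however, so auxiliary information has to be stored below it. Storing an automaton run in the leaves of a finite tree is an idea of Potthoff and Thomas [15]. Rabinovich and Maoz [16] show that CTL\* has no finite basis of modalities. CTL has one, and our lower bound concerns its live properties.

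The main contributions, all for finitely branching trees in the branching-time case, are:

- A necessary condition for closure under safety closure up to bisimulation, which is also sufficient for logics of finite type. The least closed logic is the alternation-free μ-calculus. With rational bounds on next, it is the logic of linear constraint Markov chains (Theorem 1).
- An exact criterion for decomposition in logics of finite type that are closed under grafting (Theorem 2). It is strictly weaker than the criterion for closure.
- The failure of decomposition for CTL, CTL\*, qualitative PCTL and full PCTL, even when liveness is required only up to bisimulation (Corollary 2).
- A sound and complete liveness fragment of LTL without semantic side conditions (Theorem 3).
- The impossibility of such a fragment for CTL and qualitative PCTL, for finite sets of rules in the sense of Definition 9 (Theorem 4).

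**Organisation of the paper.** Section 2 fixes the notation. Section 3 treats the closure and Section 4 decomposition. Liveness fragments are the subject of Section 5, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

Let $AP$ be a countably infinite set of atoms, and let $Dist(Q)$ be the set of distributions over a finite set $Q$.

### 2.1 Probabilistic Trees

A *tree* is unordered, finitely branching and has no leaves. Its nodes are labelled by subsets of $AP$. The edges leaving a node carry positive probabilities that sum to one. The root has depth 0, and $T_v$ is the subtree at node $v$. The infinite path labelled $A$ throughout is written $A^\omega$. A *property* is a set of trees, and we identify formulas with properties.

We write $T=_nT'$ if the trees coincide down to depth $n$. Let $T\approx_0T'$ if the root labels agree. Let $T\approx_{n+1}T'$ if, in addition, both roots move into each $\approx_n$-class with the same probability. Trees are *bisimilar* if $T\approx_nT'$ for all $n$.

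A *splitting* of $T$ is a tree with a map to $T$ that preserves the root and the labels, and sends the child distribution of each node to that of its image. It is bisimilar to $T$.

PCTL is as in [11], with arbitrary bounds. Its qualitative fragment uses only the bounds 0 and 1. We write $EX\,\Phi$ for $[\mathsf X\Phi]_{>0}$ and $EF\,\Phi$ for $[\Diamond\Phi]_{>0}$, with duals $AX$ and $AG$. We write $A(\Phi\,\mathsf W\,\Psi)$ for $[\Phi\,\mathsf W\,\Psi]_{\ge1}$. All of these have their usual CTL meaning.

### 2.2 Safety and Liveness

**Definition 1 (Safety, liveness, closure).** A property $P$ is *safe* if it contains every $T$ such that, for each $n$, some $T'\in P$ has $T'=_nT$. It is *live* if for all $T$ and $n$ some $T'\in P$ has $T'=_nT$. Its *closure* is
$$cls(P)=\{T\mid \forall n\ \exists T'\in P.\ T'\approx_nT\}.$$
It is *weakly live* if $cls(P)$ contains all trees.

Safety and liveness are those of [11], restricted to finite branching. The closure compares prefixes up to bisimulation, and is always safe and bisimulation-invariant. The next example explains both choices.

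**Example 1 (Choice of setting).** Let $\Phi=EX\,EF\,AG\,a\wedge EX\,\neg EF\,AG\,a$. Every safe superset of $\Phi$ contains all trees whose root has at least two children. If it is bisimulation-invariant, it therefore contains all trees. But $\Phi$ is not live, since the root may have only one child. So no bisimulation-invariant logic can split $\Phi$ into a safe and a live part, and weak liveness is the meaningful requirement.

If countable branching is allowed, then $cls(EX\,AG\,a)\wedge\neg EX\,AG\,a$ is satisfiable but has no finite model. In that case even the μ-calculus is not closed under $cls$.

### 2.3 Logics

Sections 3 and 4 are developed in two settings at once.

| Setting | Basic operators | Constraints over $Q$ are Boolean combinations of |
|---|---|---|
| qualitative | $EX$, $EF$ | conditions $\mu(q)>0$ |
| linear | $EX$, $EF$, $[\mathsf X\,\cdot\,]_{\ge r}$ for rational $r$ | rational linear inequalities in the $\mu(q)$ |

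A constraint is identified with the subset of $Dist(Q)$ that it defines.

The *substitution* $P[a:=P']$ holds in $T$ if $P$ holds after $a$ is made true at exactly the nodes $v$ with $T_v\in P'$. Several atoms may be substituted at once.

**Definition 2 (Logic).** A *logic* is a class of bisimulation-invariant properties, each depending on finitely many atoms. It must contain the atoms and be closed under Boolean connectives, the basic operators and substitution. A logic $\mathcal L$ is

- *closed* if $P\in\mathcal L$ implies $cls(P)\in\mathcal L$;
- *decomposable* if every $P\in\mathcal L$ equals $S\cap L$ for a safe $S\in\mathcal L$ and a weakly live $L\in\mathcal L$.

A closed logic is decomposable, since $P=cls(P)\cap(P\cup\neg cls(P))$.

**Definition 3 (Finite type).** A *type map* is a map $\tau$ from trees onto a finite set $Q$ such that $\tau(T)=\delta(A,\mu)$ for some function $\delta$. Here $A$ is the root label, restricted to a fixed finite set of atoms, and $\mu$ is the distribution of the types of the root's children. Each set $\{\mu\mid\delta(A,\mu)=q\}$ must be a constraint. A property has *finite type* if it equals $\tau^{-1}(Q_0)$ for a type map $\tau$ and some $Q_0\subseteq Q$. A logic has finite type if all its properties do.

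**Example 2 (Logics of finite type).** For a guarded μ-calculus formula, take as type the set of true formulas of its Fischer–Ladner closure. This also covers CTL and CTL\*. For qualitative PCTL, record the true state subformulas, and whether each path subformula has probability 0, 1 or neither.

Products of type maps show that finite type is preserved by Boolean connectives and substitution.

## 3 Safety Closure

### 3.1 Constraint Markov Chains

Closures will be described by a variant of the probabilistic specifications of Jonsson and Larsen [10], also known as constraint Markov chains [2].

**Definition 4 (CMC).** A *constraint Markov chain* (CMC) $\mathcal C=(Q,Q_0,\Delta)$ consists of a finite set $Q$, a subset $Q_0$, and a constraint $\Delta(q,A)$ over $Q$ for each state $q$ and label $A$. It reads finitely many atoms.

A *top* of a tree $T$ is a finite, ancestor-closed set $C$ of nodes. Assign the set $Q$ to every node outside $C$. Working upwards, assign to $v\in C$, with label $A$, the set of all $q$ such that
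$$\sum_c p_c\,\nu_c\in\Delta(q,A)$$
for some distributions $\nu_c$ over the sets assigned to the children $c$ of $v$. Here $p_c$ is the probability of the edge to $c$.

Let $Acc_C(T)$ be the set assigned to the root. Write $Acc_n(T)$ when $C$ consists of the nodes of depth less than $n$. These sets decrease with $n$, and their intersection is $Acc(T)$. The CMC defines the property
$$[\![\mathcal C]\!]=\{T\mid Acc(T)\cap Q_0\neq\emptyset\}.$$

A *run* labels the nodes of a tree with states. The root gets a state in $Q_0$. At a node with state $q$ and label $A$, the distribution of the children's states lies in $\Delta(q,A)$.

**Lemma 1.** The property $[\![\mathcal C]\!]$ has finite type and equals its closure. Each of its trees has a splitting that carries a run.

**Example 3 (Greatest fixed points).** A *ν-system* consists of equations $Y_i=F_i$ for $1\le i\le r$. Each $F_i$ is a positive Boolean combination of literals and formulas $EX\,Y_j$ and $AX\,Y_j$. The system defines the component $Y_1$ of its greatest solution.

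A ν-system is a qualitative CMC. The states are the sets of variables, and those containing $Y_1$ are initial. The constraint $\Delta(q,A)$ says that $F_i$ is true of $A$ and the support of $\mu$, for all $Y_i\in q$. Then $Acc_n$ is the powerset of the usual $n$-th approximant.

Conversely, a qualitative CMC gives a ν-system with a variable for each state. Its equations are disjunctions, over the labels $A$ and the permitted supports $R$, of
$$A\wedge\bigwedge_{q\in R}EX\,Y_q\wedge AX\bigvee_{q\in R}Y_q,$$
with auxiliary variables for disjunctions of states.

The logic generated by the ν-systems is the alternation-free μ-calculus in its equational form [6].

A property $P=\tau^{-1}(Q_0)$ of finite type determines a CMC $\mathcal C_P$, with $\Delta(q,A)=\{\mu\mid\delta(A,\mu)=q\}$.

**Lemma 2.** If $P$ has finite type, then $cls(P)=[\![\mathcal C_P]\!]$. If $P$ is also safe and bisimulation-invariant, then $P=cls(P)$.

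### 3.2 Characterisation of Closed Logics

By Lemma 2, CMCs suffice to express the closures of properties of finite type. We now show that a closed logic needs all of them.

**Definition 5 (Presentation).** A property $\Phi$ *presents* $\mathcal C$ if, for some atom $d$ that $\mathcal C$ does not read:

1. every $T\in[\![\mathcal C]\!]$ has a splitting $\hat T$ such that, for each $n$, some $T'\in\Phi$ has $T'=_n\hat T$;
2. if $T\in\Phi$ and no node of the top $C$ carries $d$, then $Acc_C(T)\cap Q_0\neq\emptyset$.

The construction has two stages. A ν-system is *existential* if it does not use $AX$. For such a system, each node can keep its part of the solution in extra copies of its children, which are distinguished only below the prefix.

**Lemma 3.** Every existential ν-system is presented by a formula built from atoms, Boolean connectives, $EX$ and $EF$.

The extra copies carry no information of their own, so they cannot be checked against $AX$ or a probability bound. The second stage uses an existential system as a decoder, which lets *every* node carry information.

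A tree is *$b$-founded* if every path meets the atom $b$. A CMC *halts at $b$* if $Acc(T)=Acc_1(T)$ whenever the root of $T$ carries $b$.

**Lemma 4.** Suppose that, for every existential ν-system that halts at an atom $e$, the logic $\mathcal L$ contains a property that agrees with it on all $e$-founded trees. Then every CMC is presented by a property of $\mathcal L$.

**Theorem 1.** In either setting:

1. Every closed logic contains $[\![\mathcal C]\!]$ for every CMC $\mathcal C$.
2. Every logic of finite type that contains all these properties is closed.

The first part does not assume finite type, so it applies to all extensions of full PCTL that are logics.

**Corollary 1.** There is a least closed logic. In the qualitative setting it is the alternation-free μ-calculus. In the linear setting it is the logic generated by the linear CMCs.

For instance, a closed extension of PCTL must count steps modulo any number, solve safety games, and compare the probabilities of $\mathsf Xa$ and $\mathsf Xb$.

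## 4 Decomposition

The safety part of a decomposition need not be the closure. It may exceed the closure by a nowhere dense set, and this freedom lowers the expressive power required.

### 4.1 Characterisation of Decomposable Logics

A *first $b$-node* is a node that carries $b$ and has no proper ancestor that does. By König's lemma, a $b$-founded tree has finitely many.

**Definition 6 (Recursion).** Let $Q$ be finite and $Q_0\subseteq Q$. Let $\delta(A,\mu)\in Q$ read finitely many atoms, with each $\{\mu\mid\delta(A,\mu)=q\}$ a constraint. Suppose that $\delta$ ignores $\mu$ whenever $b\in A$. The associated *recursion* is the set of $b$-founded trees in which evaluating $\delta$ upwards from the first $b$-nodes gives the root a value in $Q_0$.

**Definition 7 (Grafting).** Given an atom $b$ and a tree $t$, let $T[t]$ be obtained from $T$ by replacing the children of every first $b$-node with the single subtree $t$. A logic is *closed under grafting* if, with $P$, it contains $\{T\mid T[t]\in P\}$ for all $b$ and $t$.

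Grafting is a form of relativisation. The next lemma says that a suitable graft removes the freedom in the choice of the safety part.

**Lemma 5.** Let $\Phi$ present, with the atom $d$, a CMC $\mathcal C$ that halts at $b$. Let $\Phi=S\cap L$ with $S$ safe and $L$ weakly live. Assume that $S$ is either PCTL-definable, or bisimulation-invariant and of finite type. Then there is a tree $t$ such that, for all $T$ in which $d$ does not occur:

1. $T\in[\![\mathcal C]\!]$ implies $T[t]\in S$;
2. the converse holds if $T$ is $b$-founded.

**Theorem 2.** Let $\mathcal L$ be a logic of finite type, in either setting.

1. If $\mathcal L$ contains all recursions, then it is decomposable.
2. If $\mathcal L$ is decomposable and closed under grafting, then it contains all recursions.

The criteria of Theorems 1 and 2 are different.

**Proposition 1.** The logic generated by CTL and the recursions is decomposable but not closed.

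### 4.2 PCTL and CTL\*

Let $\Phi_{even}$ be the formula that Lemma 3 gives for the system
$$Y_1=b\vee EX\,Y_2,\qquad Y_2=\neg b\wedge EX\,Y_1.$$
It belongs to both CTL and qualitative PCTL.

**Corollary 2.** There are no safe property $S$, definable in PCTL or in CTL\*, and weakly live property $L$ such that $\Phi_{even}=S\cap L$. Hence CTL, CTL\*, qualitative PCTL and PCTL are neither decomposable nor closed.

Here $L$ need not be definable, and $S$ may use arbitrary real bounds, strict or not.

## 5 Liveness

### 5.1 Liveness LTL

In this subsection, properties are sets of infinite words. An LTL formula is *syntactically safe* if it is built from literals with $\wedge$, $\vee$, $\mathsf X$ and $\mathsf W$.

Let $u$ and $v$ be finite words over the subsets of a finite set of atoms, with $v$ non-empty. Reading letters as conjunctions of literals, the *lasso formula*
$$\bigwedge_{i<|uv|}\mathsf X^i(uv)[i]\ \wedge\ \mathsf X^{|u|}\,\Box\bigwedge_a\big(a\leftrightarrow\mathsf X^{|v|}a\big)$$
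defines the single word $uv^\omega$ over these atoms.

**Definition 8 (Liveness LTL).** Let $\mathrm{LTL}_{live}$ be the smallest set $\mathcal F$ such that:

1. $\Diamond\sigma\in\mathcal F$ for every lasso formula $\sigma$;
2. if $\lambda\in\mathcal F$, then $\lambda\vee\varphi\in\mathcal F$ for every LTL formula $\varphi$;
3. if $\lambda,\lambda'\in\mathcal F$ and $\theta$ is syntactically safe, then $(\theta\wedge\lambda)\vee(\neg\theta\wedge\lambda')\in\mathcal F$.

**Theorem 3.** An LTL formula is live iff it is equivalent to a formula of $\mathrm{LTL}_{live}$.

### 5.2 Liveness CTL and Qualitative PCTL

The three rules stay sound when $\sigma$ is any satisfiable property, $\theta$ any safe property, and $\lambda,\lambda'$ any live properties. We now consider all rules of this format on trees.

A property is *compositional with $w$ types* if it is a union of classes, called types, of a partition of all trees into at most $w$ classes with the following feature. Replacing any family of disjoint subtrees by trees of the same respective types preserves the type of the whole tree.

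Properties definable in monadic second-order logic are compositional, by the composition theorem [17]. This covers CTL, CTL\* and the μ-calculus. Qualitative PCTL is compositional with the types of Example 2. Indeed, the probability of an until formula, and that of its negation, is a non-negative constant plus a positive combination of its probabilities in the replaced subtrees.

**Definition 9 (Liveness rule).** A *rule* is a compositional property $O$ with distinguished atoms $X_1,\dots,X_r$. Each of them has one of the sorts *live*, *safe*, *satisfiable*, *propositional* or *arbitrary*. Write $O(P_1,\dots,P_r)$ for the substitution of the $P_i$ for the $X_i$. The rule is *sound* if $O(P_1,\dots,P_r)$ is live for all sets of trees $P_i$ of the prescribed sorts.

A set of rules *derives* $O(P_1,\dots,P_r)$ if $O$ is one of its rules, the arguments of sort live have been derived, and the other arguments are compositional properties of the prescribed sorts.

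Thus a derivation may use satisfiability and safety as semantic side conditions.

For $i\in\mathbb Z_p$ let
$$M_i=AG\,EF\,AG\Big(a_i\wedge\bigwedge_{j\ne i}\neg a_j\Big),\qquad H_i=AX(\neg g\to M_i),$$
$$\Lambda_p=A\Big(\bigvee_{i\in\mathbb Z_p}\big(H_i\wedge AX(g\to H_{i+1})\big)\ \ \mathsf W\ \ \neg g\Big).$$
The formula $\Lambda_p$ belongs to both CTL and qualitative PCTL. It says that the subtrees branching off the initial $g$-paths count modulo $p$.

**Theorem 4.** The formula $\Lambda_p$ is live. If $p>w$, it is not derived by any set of sound rules that have at most $w$ types each. In particular, no finite set of sound rules derives all live properties of CTL, or all those of qualitative PCTL.

The same holds if, in Definition 9, live is read as weakly live and safe as $P=cls(P)$.

## 6 Conclusions

On finitely branching trees, and up to bisimulation, the closure requires all greatest fixed points. Decomposition requires well-founded recursion, under the assumptions of Theorem 2. The table summarises the consequences.

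| Logic | Decomposable | Closed |
|---|---|---|
| LTL, on words [14] | yes | yes |
| CTL, CTL\*, qualitative PCTL, PCTL | no | no |
| CTL with recursions | yes | no |
| alternation-free and full μ-calculus | yes | yes |
| logic of linear CMCs | yes | yes |

Liveness has a finite syntax in LTL. In CTL and qualitative PCTL it has none in the sense of Definition 9, even when satisfiability is available as a side condition.

Exact criteria for logics with quantitative until, for countable branching and for Markov decision processes remain open. Theorem 4 also leaves open rules that are sound only for definable arguments, and rules with other sorts.

## A Proofs

### Proof of Lemma 1

Children with equal sets can be merged by averaging their distributions $\nu_c$. So the set assigned to a node is a function $\hat\Delta(A,\hat\mu)$ of its label and of the distribution $\hat\mu\in Dist(2^Q)$ of its children's sets.

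Explicitly, $q\in\hat\Delta(A,\hat\mu)$ iff there are numbers $x_{Y,q'}\ge0$, for $q'\in Y\subseteq Q$, with
$$\sum_{q'}x_{Y,q'}=\hat\mu(Y)\ \text{ for all }Y,\qquad\Big(\sum_Yx_{Y,q'}\Big)_{q'}\in\Delta(q,A).$$
In the linear setting this is a constraint on $\hat\mu$, by Fourier–Motzkin elimination. In the qualitative setting it depends only on the support of $\hat\mu$.

By induction, $Acc_n(T)$ depends only on the $\approx_n$-class of $T$. If $T\in cls([\![\mathcal C]\!])$, then every $Acc_n(T)$ meets $Q_0$, and hence so does $Acc(T)$. Thus $[\![\mathcal C]\!]$ equals its closure.

The sets $Acc_n$ stabilise at the finitely many children of the root. So $Acc(T)$ is obtained by $\hat\Delta$ from the sets $Acc(T_c)$, and $Acc$ is a type map onto its range.

For each node $v$ and each $q\in Acc(T_v)$, fix witnessing distributions $\nu_c$. Give the pair $(v,q)$ the children $(c,q')$, with probability $p_c\nu_c(q')$ whenever this is positive. Unfolding from the root, paired with a state of $Acc(T)\cap Q_0$, gives a splitting with a run. ∎

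### Proof of Lemma 2

Induction on $n$ gives $\tau(T)\in Acc_n(T)$. Hence $P\subseteq[\![\mathcal C_P]\!]$, and $cls(P)\subseteq[\![\mathcal C_P]\!]$ by Lemma 1.

Conversely, let $T\in[\![\mathcal C_P]\!]$, and let $\hat T$ be a splitting with a run. Replace each subtree at depth $n+1$ by a tree whose type is the state at its root. Working upwards, the type of each remaining node equals its state. This gives a tree $T'\in P$ with $T'=_n\hat T$, so $T\in cls(P)$.

If $P$ is safe, the same trees show that $\hat T\in P$. Bisimulation invariance then gives $T\in P$. ∎

### Proof of Lemma 3

Take fresh atoms $d,m,c_1,\dots,c_r$ and put
$$Main=EF\,AG\,m,\qquad h_i=Main\wedge EX(\neg Main\wedge EF\,AG\,c_i),$$
$$\Phi=h_1\wedge AG\Big(d\vee\bigwedge_i\big(h_i\to F_i(h_1,\dots,h_r)\big)\Big).$$

*Condition 2.* We claim that at every node, the set $\{Y_i\mid h_i\text{ holds}\}$ is among the states assigned to that node. This is trivial outside $C$. Inside $C$ it follows by upward induction, because $d$ is false there. At the root this state contains $Y_1$.

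*Condition 1.* Let $T$ satisfy the system. Let $\ell(v)$ be the set of all $i$ such that $Y_i$ holds at $v$ in the greatest solution. Build $\hat T$ from a *main copy* of the root. For each child $c$ of $v$, the main copy of $v$ has the following children, which share $p_c$ equally:

- the main copy of $c$;
- for each $i\in\ell(v)$, an unmodified copy of $T_c$, called an *$i$-copy*.

Obtain $T'$ by changing $\hat T$ at depth $n+1$. A node inside an $i$-copy becomes the path $\{d,c_i\}^\omega$. The main copy of $v$ becomes a node labelled $\{d\}$, whose children are $\{d,m\}^\omega$ and the paths $\{d,c_i\}^\omega$ for $i\in\ell(v)$. Then $T'=_n\hat T$.

Down to depth $n+1$, $Main$ holds exactly at the main copies. Inside an $i$-copy, $EF\,AG\,c_j$ holds iff $j=i$. Both facts are independent of the labels of $T$. So $h_i$ holds at the main copy of $v$ iff $i\in\ell(v)$, and it fails inside all $j$-copies.

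At a main copy of depth at most $n$, every witness for a formula $EX\,Y_j$ is present as a main child. As the system is existential, $h_i\to F_i(h_1,\dots,h_r)$ holds there. All deeper nodes carry $d$. Hence $T'\in\Phi$. ∎

### Proof of Lemma 4

Fix $\mathcal C=(Q,Q_0,\Delta)$.

*Step 1: reducing constraints to basic operators.* We find a finite set $H$, a map $\pi:H\to Q$, and conditions $\theta_{q,A}$ on distributions $\nu$ over $H$, such that $\Delta(q,A)$ is the set of $\pi$-images of the solutions of $\theta_{q,A}$. Each $\theta_{q,A}$ is a Boolean combination of conditions $\nu(B)>0$ and, in the linear setting, $\nu(B)\ge r$, with $B\subseteq H$.

In the qualitative setting take $H=Q$. In the linear setting take $H=Q\times\{0,1\}^k$ for a large enough $k$. The extra coordinates act as existentially quantified events, and Boolean relations between events are conditions $\nu(B)=0$.

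Two disjoint events $E,E'$ have equal mass iff one can add an event $G$, disjoint from both, with
$$\nu(E\cup G)=\nu(E'\cup G)=\tfrac12.$$
The mass of $E$ is at least that of $E'$ iff $E$ has a sub-event with the mass of $E'$. The inequality is strict iff the remainder has positive mass.

Using $\sum_q\mu(q)=1$, write each constraint as a positive Boolean combination of strict and non-strict inequalities between sums $\sum_qa_q\mu(q)$ and $\sum_qb_q\mu(q)$, with natural coefficients. For one such inequality, choose $K\ge1$ with $K\ge a_q+b_q$ for all $q$, and divide each event $q$ into $K$ parts of equal mass. The inequality then compares two disjoint unions of parts. Separate coordinates are used for separate inequalities.

*Step 2: the decoder.* Let $Z$ be a set with $2|H|+1$ elements. It has $|H|\cdot|Z|$ two-element subsets, so there is a bijection $\kappa$ from $H\times Z$ to these subsets. With fresh atoms $d$, $e$ and $b_{\eta,z}$, consider the existential system
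$$Y_{\eta,z}=(e\wedge b_{\eta,z})\vee\Big(\neg e\wedge\bigwedge_{z'\in\kappa(\eta,z)}\ \bigvee_{\eta'\in H}EX\,Y_{\eta',z'}\Big).$$
It halts at $e$. By assumption, some $Y'_{\eta,z}\in\mathcal L$ agrees with $Y_{\eta,z}$ on $e$-founded trees. Put
$$D_\eta=\bigvee_zY'_{\eta,z}[e:=AG\,e].$$
Let $One$ say that exactly one $D_\eta$ holds. Let $\theta_{q,A}(D)$ result from $\theta_{q,A}$ by reading $\nu(B)$ as the probability of $\mathsf X\bigvee_{\eta\in B}D_\eta$. Then $\mathcal L$ contains
$$\Phi=\Big(\bigvee_{\pi(\eta)\in Q_0}D_\eta\Big)\wedge AG\Big(d\vee\Big(AX\,One\wedge\bigwedge_{\eta,A}\big(D_\eta\wedge A\to\theta_{\pi(\eta),A}(D)\big)\Big)\Big).$$

*Step 3: condition 2.* We show by upward induction that if $D_\eta$ holds at a node, then $\pi(\eta)$ is in the set assigned to it. This is trivial outside $C$. At a node of $C$ with label $A$, each child $c$ satisfies exactly one $D_{\eta_c}$. Let $\nu_c$ be concentrated on $\pi(\eta_c)$. By Step 1, $\sum_cp_c\nu_c\in\Delta(\pi(\eta),A)$, as required.

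*Step 4: condition 1.* Let $T\in[\![\mathcal C]\!]$, and take a splitting with a run. At a node with state $q$ and label $A$, choose a solution $\nu$ of $\theta_{q,A}$ whose image is the distribution of the children's states. Split each child according to $\nu$, conditioned on the state of that child. Doing this from the root downwards gives a splitting in which each node $v$ has a value $\eta(v)\in H$, and the values of its children are distributed as $\theta_{\pi(\eta(v)),A}$ demands.

Split once more. The nodes are now pairs $(v,z)$, starting from the root with an arbitrary $z$. The children of $(v,z)$ are the pairs $(c,z')$, where $c$ is a child of $v$ and $z'\in\kappa(\eta(v),z)$. Each has probability $p_c/2$. Let $\hat T$ be the unfolding.

To obtain $T'=_n\hat T$, relabel the nodes of depth $n+1$ by $\{d\}$. Then replace each node $(v,z)$ of depth $n+2$ by the path $\{d,e,b_{\eta(v),z}\}^\omega$. In $T'$, the formula $AG\,e$ holds exactly from depth $n+2$ on. So the decoder is evaluated on $e$-founded trees only.

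Down to depth $n+2$, the node $(v,z)$ satisfies $Y_{\eta(v),z}$ and no other variable. At depth $n+2$ this is immediate. Higher up, the second components of its children form the set $\kappa(\eta(v),z)$. So it satisfies $Y_{\eta',z'}$ iff $\kappa(\eta',z')\subseteq\kappa(\eta(v),z)$. Both sets have two elements, so this means $(\eta',z')=(\eta(v),z)$.

Thus the $D_\eta$ recover the values $\eta(v)$, and the last splitting has not changed their distributions. All nodes deeper than $n$ carry $d$. Hence $T'\in\Phi$. ∎

### Proof of Theorem 1 and Corollary 1

Suppose that $\Phi$ presents $\mathcal C$. We claim that
$$[\![\mathcal C]\!]=cls(\Phi)[d:=\mathit{false}].$$
As $\mathcal C$ does not read $d$, it suffices to consider trees $T$ without $d$. If $T\in[\![\mathcal C]\!]$, then $T\in cls(\Phi)$ by condition 1. If $T\in cls(\Phi)$, choose $T'\in\Phi$ with $T'\approx_nT$. It has no $d$ down to depth $n$. By condition 2, $Acc_n(T)=Acc_n(T')$ meets $Q_0$. This holds for all $n$, which proves the claim.

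By the claim and Lemma 3, a closed logic contains all existential ν-systems. By Lemma 4 and the claim again, it contains all CMCs. Part 2 of the theorem follows from Lemma 2.

The logic generated by the CMCs has finite type, by Lemma 1. It is therefore closed, and by part 1 it is contained in every closed logic. Example 3 identifies it in the qualitative setting. ∎

### Proof of Lemma 5

If $S$ has finite type, the *profile* of a tree is its type. If $S$ is given in PCTL, eliminate $\mathsf W$ by duality. The profile then consists of the truth values of the state subformulas and the probabilities of the path subformulas. In both cases, the profile of a tree is determined by its root label and the distribution of its children's profiles.

*Claim.* There are $t$ and $N$ such that, for every $s\approx_Nt$ and every $M$, some tree $s'$ with the profile of $t$ satisfies $s'\approx_Ms$. In the PCTL case one can have $s'=_Ms$.

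*Finite type.* Use $\mathcal C_S$, and choose $Z=Acc_N(t)$ minimal under inclusion among all sets $Acc_n(T)$. If $s\approx_Nt$, minimality gives $Acc(s)=Z$, and $Z$ contains $\tau(t)$. Now apply Lemma 2 to the set of trees of type $\tau(t)$.

*PCTL.* Let $\mathcal T(t,N)$ be the set of trees $s\approx_Nt$ whose subtrees at some depth $K\ge N$ all equal $t$. We find a pair $(t,N)$ that *works*, meaning that all trees in $\mathcal T(t,N)$ have the profile of $t$. The claim then follows by cutting $s$ at a large depth and attaching $t$.

We add one subformula at a time. For atoms any $t$ works with $N=0$, and Boolean connectives need no change.

Suppose that $(t,N)$ works so far, and that all subtrees of a tree $t'$ at depth $D$ equal $t$. Then $(t',D+N)$ also works so far. Indeed, in a tree of $\mathcal T(t',D+N)$, the subtrees at depth $D$ lie in $\mathcal T(t,N)$. Replacing them by $t$ preserves the profile and gives a tree bisimilar to $t'$.

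For $\mathsf X\alpha$, let $t'$ have the single child $t$. In a tree of $\mathcal T(t',N+1)$, all children of the root agree with $t$ on $\alpha$, so the new pair works.

For $\alpha\,\mathsf U\,\beta$ there are two cases.

- Some $t'$ as above, with $D\ge0$, satisfies $\beta\vee\neg\alpha$. Pass to $(t',D+N)$. The until formula is then decided at the root, in the same way for all trees concerned.
- No such $t'$ exists. In a tree of $\mathcal T(t,N)$, all nodes down to depth $K$ then satisfy $\alpha\wedge\neg\beta$. So the probability equals that in $t$, and $(t,N)$ still works.

This proves the claim.

*Part 1.* Since $\mathcal C$ halts at $b$, induction on $n$ gives $Acc_n(T[t])=Acc_n(T)$. So if $T\in[\![\mathcal C]\!]$, then $T[t]\in[\![\mathcal C]\!]$. By condition 1 of Definition 5 and the safety of $S\supseteq\Phi$, some splitting of $T[t]$ lies in $S$. Hence $T[t]\in S$.

*Part 2.* Let $T[t]\in S$, and let all first $b$-nodes of the $b$-founded tree $T$ have depth less than $n$. Choose $W\in L$ with $W\approx_{n+N}T[t]$. Then $W$ is $b$-founded, the subtrees hanging from its first $b$-nodes are $\approx_N$-equivalent to $t$, and $W[t]$ is bisimilar to $T[t]$. In particular $W[t]\in S$.

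Replace these hanging subtrees as in the claim. The result has the profile of $W[t]$, so it lies in $S$. As $M$ is arbitrary, $W\in S$. This uses safety in the PCTL case, and $S=cls(S)$ from Lemma 2 in the other case.

Thus $W\in\Phi$. Let $C$ consist of the first $b$-nodes of $W$ and their ancestors. None of them carries $d$, so $Acc_C(W)$ meets $Q_0$. Since $\mathcal C$ halts at $b$,
$$Acc_C(W)=Acc(W[t])=Acc(T[t])=Acc(T).$$
Hence $T\in[\![\mathcal C]\!]$. ∎

### Proof of Theorem 2

*Part 1.* Let $P\in\mathcal L$. For $\mathcal C_P$, choose $Z=Acc_N(t)$ minimal as above.

For each value $Y$ taken by $Acc_n$, there is a satisfiable formula $\sigma_{n,Y}$ that implies $Acc_n=Y$ and uses only atoms, Boolean connectives and next operators. For $n=0$ take true. For $n+1$, write $Y=\hat\Delta(A,\hat\mu)$, with $\hat\mu$ supported on values of $Acc_n$. The formula fixes the root label to be $A$, and restricts the children as follows.

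- In the qualitative setting, each $\sigma_{n,Y'}$ with $Y'$ in the support of $\hat\mu$ holds at some child, and each child satisfies one of them.
- In the linear setting, we may take $\hat\mu$ rational with the same support. The formula says that $\mathsf X\sigma_{n,Y'}$ has probability $\hat\mu(Y')$ for each $Y'$ in the support.

Let $\sigma=\sigma_{N,Z}$. By minimality, $\sigma$ implies $Acc=Z$.

Take a fresh atom $b$. Let $R$ be the recursion over $2^Q$ that has the value $Z$ at $b$-nodes, applies $\hat\Delta$ elsewhere, and accepts the sets disjoint from $Q_0$. Put $U=R[b:=\sigma]\in\mathcal L$.

If every path of $T$ meets $\sigma$, the recursion computes $Acc(T)$. For such trees, Lemma 2 gives $T\in U$ iff $T\notin cls(P)$. No other tree lies in $U$. Hence $U\cap P=\emptyset$ and
$$P=\neg U\cap(P\cup U).$$
By König's lemma, membership in $U$ is guaranteed by a finite prefix. So $\neg U$ is safe.

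Given $T$ and $n$, replace all subtrees at depth $n+1$ by a model of $\sigma$. The result lies in $U$ or in $cls(P)$. In either case, some tree of $P\cup U$ is $\approx_n$-equivalent to $T$. So $P\cup U$ is weakly live.

*Part 2.* Let $\mathcal C$ halt at $b$ and be presented by some $\Phi\in\mathcal L$. Decompose $\Phi$ as $S\cap L$ in $\mathcal L$, and take $t$ from Lemma 5. The property
$$S'=\{T\mid T[t]\in S\}[d:=\mathit{false}]$$
belongs to $\mathcal L$. It contains $[\![\mathcal C]\!]$ and agrees with it on $b$-founded trees.

With Lemma 3, this establishes the hypothesis of Lemma 4. So every CMC is presented in $\mathcal L$.

Now let $R$ be a recursion. It is bisimulation-invariant. It has finite type: use its values, together with one further type for the trees that are not $b$-founded. Its complement is safe, so $\neg R=[\![\mathcal C_{\neg R}]\!]$ by Lemma 2, and this CMC halts at $b$. The corresponding $S'$ agrees with $\neg R$ on $b$-founded trees, and both contain all other trees. Thus $R=\neg S'\in\mathcal L$. ∎

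### Proof of Proposition 1

The logic has finite type, so it is decomposable by Theorem 2.

Consider the random walk on $\mathbb N$ in which each $n\ge1$ is unlabelled and moves to $n-1$ and $n+1$ with probability $\frac12$. The state 0 is absorbing and labelled $b$. We show by induction that the truth value of every formula is eventually constant in $n$. Assume that the arguments of the outermost operator are constant from $n_0$ on.

Boolean connectives and next operators are immediate. An existential until is either decided at once in all $n\ge n_0$, or these states reach each other through states that satisfy its left argument. A recursion either stops at once in all $n\ge n_0$, or fails there because the upward path never stops. Universal until is an instance of a recursion.

The ν-system $Y_1=b\vee AX\,Y_2$, $Y_2=\neg b\wedge AX\,Y_1$ holds exactly at the even states. It is therefore not in the logic. By Theorem 1, the logic is not closed. ∎

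### Proof of Corollary 2

The system halts at $b$. Suppose that $S$ and $L$ exist, and take $t$ from Lemma 5. Let $W_n$ consist of a path of $n$ unlabelled nodes, then a node labelled $\{b\}$, then $t$. By the lemma, $W_n\in S$ iff $n$ is even.

However, the truth value of every PCTL or CTL\* formula on $W_n$ is eventually constant. Assume this for the state subformulas of a path formula. For large $n$, passing from $W_n$ to $W_{n+1}$ only lengthens a long constant initial block in the sequence of their truth values along each path. A fixed LTL formula cannot detect this [19]. So the same paths satisfy the path formula, and they have the same probability. This is a contradiction. ∎

### Proof of Theorem 3

*Soundness.* Rules 1 and 2 are clear. For rule 3, take a finite word $u$. If all infinite extensions of $u$ satisfy $\theta$, choose one that satisfies $\lambda$. Otherwise, since $\theta$ is safe, $u$ has a finite extension all of whose infinite extensions violate $\theta$. Choose one of these that satisfies $\lambda'$.

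*Completeness.* We use two known results. The LTL-definable, star-free and aperiodic languages coincide, on finite and on infinite words [8]. Every LTL-definable safety property is defined by a syntactically safe formula [3,5].

Let $\varphi$ be live, over the alphabet $\Sigma$ given by its atoms. Put $u\sim u'$ if $xuy$ and $xu'y$ agree on $\varphi$ for all $x\in\Sigma^*$ and $y\in\Sigma^\omega$. The monoid $\Sigma^*/{\sim}$ is finite and aperiodic.

Choose a non-empty word $z$ whose class lies in the minimal ideal. For each $v$, the classes of $zvz$ and $z$ are $\mathcal H$-equivalent. Aperiodic monoids are $\mathcal H$-trivial, so
$$zvz\sim z\qquad\text{for all }v\in\Sigma^*.$$

Consider the words in which $z$ occurs exactly once, as a suffix. Let $K_1,\dots,K_k$ be the non-empty intersections of this set with the $\sim$-classes. Each $K_j\Sigma^\omega$ is star-free and open. So its complement is defined by a syntactically safe formula $\theta_j$.

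By liveness, the set of continuations that make a word of $K_j$ satisfy $\varphi$ is non-empty. It is ω-regular and is the same for all words of $K_j$. Choose an ultimately periodic word $y_j$ in it. Let $\sigma_j$ be a lasso formula for $zzy_j$, and let $\sigma_0$ be one for $z^\omega$.

We claim that $\neg\theta_j\wedge\Diamond\sigma_j$ implies $\varphi$. A model has the form $xzzy_j$ and has a prefix $u\in K_j$. This prefix ends with the first occurrence of $z$, so it is a prefix of $xz$. The model can therefore be written $uvzy_j$. As $u$ ends in $z$, we have $uvz\sim u$, and the claim follows.

Define
$$\lambda_0=\Diamond\sigma_0,\qquad\lambda_j=(\theta_j\wedge\lambda_{j-1})\vee(\neg\theta_j\wedge\Diamond\sigma_j).$$
A word that satisfies all $\theta_j$ contains no $z$, and so violates $\lambda_0$. Hence $\lambda_k$ implies $\varphi$. Therefore $\varphi\equiv\lambda_k\vee\varphi\in\mathrm{LTL}_{live}$. ∎

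### Proof of Theorem 4

A tree *has mark $i$* if it satisfies $M_i$. A tree has at most one mark, and its subtrees inherit it.

If the root of a tree carries $g$, its *stem* is the set of nodes reachable from the root through $g$-nodes only. Its *teeth* are the subtrees at those children of stem nodes that do not carry $g$.

*Liveness of $\Lambda_p$.* Take $T$ and $n$, where we may assume that the root carries $g$. Replace each subtree at depth $n+1$ by the path $\{a_i\}^\omega$, where $i$ is the depth, modulo $p$, of the last stem node above it. All teeth of a stem node of depth $j$ now have mark $j\bmod p$. So $\Lambda_p$ holds.

Now suppose that sound rules with at most $w<p$ types derive $\Lambda_p$, and fix a derivation. Let $\equiv_n$ denote $=_n$ in the first version of the theorem and $\approx_n$ in the second.

*Step 1: colours.* The *colour* of a tree $s$ records:

- its mark, if it has one;
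- for each step $O(P_1,\dots,P_r)$ of the derivation, the $O$-type of $s$ relabelled according to the $P_i$;
- its type for each argument of sort safe in the derivation.

There are finitely many colours. Among the sets $\mathcal B=\{s\mid s\equiv_Ns_0\}$, where the root of $s_0$ is unlabelled, fix one whose set of colours is minimal. Each smaller set of this form inside $\mathcal B$ has the same colours. Hence:

(∗) For all $s,s'\in\mathcal B$ and all $D$, some $s''\in\mathcal B$ has the colour of $s'$ and satisfies $s''\equiv_Ds$.

*Step 2: combs.* A *comb* is a tree whose root carries $g$, whose stem is finite, and whose teeth are marked trees in $\mathcal B$. It is *mixed* if its teeth have at least two different marks. A marked tree contains no mixed comb.

A tree is *$k$-simple* if, in each of its subtrees that is a comb, every downward path in the stem can be cut into at most $k$ segments of the following kind. A segment is either a single node, or the teeth of its nodes have at most $w$ marks in total. Marked trees and unmixed combs are 1-simple.

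*Step 3: every satisfiable compositional property has a $k$-simple member for some $k$.* For each of its types that contains a mixed comb, fix one such comb. In a member of the property, replace every outermost mixed comb by the fixed one of the same type. The result is still a member.

Suppose that the result has a mixed comb rooted outside the replacements. Its teeth are marked, so they contain no replacement. Undoing the replacements in its stem therefore gives a mixed comb at the same node of the original tree. That node would have been replaced, which is a contradiction.

So all mixed combs lie within the finitely many fixed ones, and their stems have bounded height.

*Step 4: for every property in the derivation there is a $k$ such that its $k$-simple members form a live property.* We argue by induction, and consider a step $O(P_1,\dots,P_r)$. Choose $k\ge2$ that works for all arguments of sort live, and for which each argument of sort satisfiable has a $k$-simple member. We show that $k+1$ works for $O(P_1,\dots,P_r)$. Fix a tree $T_0$ and a depth $D$.

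For each $O$-type taken by a marked tree of $\mathcal B$, relabelled according to the $P_i$, choose one mark with which this type occurs. At most $w$ marks are chosen. By (∗), each marked $s\in\mathcal B$ has a *substitute* $\hat s\in\mathcal B$ with the same $O$-type, a chosen mark, and $\hat s\equiv_Ds$.

Call a node $v$ of a tree $T$ *excessive* if $T_v$ is a comb that is not $k$-simple. Let $\rho(T)$ be obtained by replacing each tooth attached to an excessive node by its substitute. Marked trees contain no excessive node, so the replaced teeth are disjoint. We need five facts.

(a) *The map $\rho$ fixes all $k$-simple trees, and $\rho(T)\equiv_DT$. If $v$ is not in a replaced tooth, then $\rho(T)_v=\rho(T_v)$.* This is immediate from the definition.

(b) *If $\rho(T)$ is marked, then $\rho(T)=T$.* Otherwise $T$ has an excessive node. Stems of combs are finite, so there is an excessive node $v$ with no excessive proper descendant. Some child of $v$ is the root of a mixed comb, as $T_v$ would otherwise be 2-simple. This comb survives in $\rho(T)$, which is therefore not marked.

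(c) *The tree $\rho(T)$ is $(k+1)$-simple.* Combs inside substitutes are unmixed. Any other comb in $\rho(T)$ is $\rho(T_v)$ for some node $v$. Each of its teeth is a substitute or, by (b), is unchanged. So $T_v$ is a comb with the same stem. On a downward path of this stem, the excessive nodes form an initial segment. After the replacement, this segment carries chosen marks only. The rest of the path lies in an unchanged $k$-simple comb.

(d) *If $P_i$ has sort safe, then $\rho^{-1}(P_i)=P_i$.* Let $T\in P_i$, and let $M$ be arbitrary. Using (∗), replace each substitute $\hat s$ in $\rho(T)$ by a tree that is $\equiv_M$-equivalent to $\hat s$ and has the colour of $s$. The result lies in $P_i$ by compositionality, and it is $\equiv_M$-equivalent to $\rho(T)$. By safety, $\rho(T)\in P_i$. The converse is symmetric.

(e) *Let $P_i'=\rho^{-1}(P_i)$. Then $T\in O(P_1',\dots,P_r')$ iff $\rho(T)\in O(P_1,\dots,P_r)$.* Relabel $T$ according to the $P_i'$, and $\rho(T)$ according to the $P_i$. By (a), the labels agree outside the replaced teeth. Inside a replaced tooth $s$, the labellings by $P_i'$ and by $P_i$ coincide, because $\rho$ fixes all subtrees of $s$. So the relabelled $s$ and $\hat s$ have the same $O$-type, and compositionality applies.

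Each $P_i'$ has the sort of $P_i$. For the sorts live and satisfiable, this holds because $P_i'$ contains the $k$-simple members of $P_i$. For the sort safe it is (d). Propositional arguments are unchanged, because $\rho$ preserves the root label.

By soundness, some $T\equiv_DT_0$ lies in $O(P_1',\dots,P_r')$. By (a), (c) and (e), the tree $\rho(T)$ is a $(k+1)$-simple member of $O(P_1,\dots,P_r)$ with $\rho(T)\equiv_DT_0$. This completes Step 4.

*Step 5: the contradiction.* Let $k$ be given by Step 4 for $\Lambda_p$, and take $n>kw$. Let the stem of $T_0$ be a path of $n$ nodes, each with the single tooth $s_0$. There is a $k$-simple tree $T\in\Lambda_p$ with $T\equiv_{n+N}T_0$.

Every maximal path in the stem of $T$ has $n$ nodes. Every stem node has a tooth, and all teeth lie in $\mathcal B$. Since $T\in\Lambda_p$, the teeth of each stem node have a common mark, and this mark increases by one modulo $p$ at each step down the stem. So $T$ is a comb. As $w<p$, a segment with at most $w$ marks has at most $w$ nodes. Hence $n\le kw$, a contradiction. ∎
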